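# COLOR REFINEMENT IN $O(n\log n)$ RECURRENCES OF ONE RELU CELL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A uniform recurrent GNN applies one cell to graphs of every size. With ReLU gates and rational weights, such a cell was known to compute stable color refinement only in a large polynomial number of recurrences. Recent work shows that it needs $\Omega(n^2/\log n)$ recurrences to separate the graph-level classes of just two rounds, while exact multiplication gates achieve stable refinement in $O(n\log n)$. We show that the refinement itself needs no multiplication gates. One deterministic rational ReLU cell, with neighbor and global sums, gives every vertex the canonical integer rank of its stable color in $O(n\log n)$ recurrences. Every cell needs $\Omega(n)$. The nearly quadratic cost comes entirely from writing the result into one vector, and we determine its exact order: $\Theta(n/\log n)$ for one round, and $\Theta(n^2/\log n)$ for every $k\ge2$ and for stable refinement. These bounds hold for all algebraic weights, whereas one transcendental weight permits $O(n\log n)$. For real weights, $k\ge 2$ and output separation $\delta(n)$, the cost is $\Theta(n^2/\log n)$ if $\log(1/\delta)=o(n^2)$ and $O(n\log n)$ if $\log(1/\delta)=\Omega(n^2)$. All constructions use exact arithmetic.

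## 1 INTRODUCTION

Color refinement bounds the distinguishing power of message-passing GNNs (Xu et al., 2019; Morris et al., 2019). No ReLU network of fixed size and depth matches even two rounds of it on all graphs (Khalife & Basu, 2023; Rosenbluth, 2026). Repeating one rational ReLU cell does suffice (Rosenbluth & Grohe, 2026), which raises the question of how many repetitions are needed.

Anonymous (2026) studies this question through the arithmetic of the cell. Two rounds already produce $2^{\Theta(n^2)}$ graph-level classes, and a rational ReLU cell gains only $O(\log n)$ output bits per recurrence. It therefore needs $\Omega(n^2/\log n)$ recurrences. That paper gives a ReLU construction with $O(k^2n^2)$ recurrences for $k$ rounds, and a cell with exact multiplication that reaches stable refinement in $O(n\log n)$.

These results leave open whether ReLU cells are slow at *refining* or only at *writing the answer*. We prove the latter. One rational ReLU cell computes the canonical stable coloring in $O(n\log n)$ recurrences, within a logarithm of the limit imposed by locality.

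There can be linearly many rounds and linearly many classes, so the cell cannot inspect every class in every round. Nor can it compare every pair of recently created classes. Two observations remove these costs without hashing. First, in a class that has survived two rounds, each vertex can calculate the class average of any new neighbor count by double counting. Such a class notices by itself when it must split. Second, one global sum of packed words hands any other class all of its averages at once. All classes then read their words in parallel, and the controller intervenes only at an actual split.

With refinement this cheap, the graph-level problem reduces to output. Table 1 summarizes the resulting bounds.

Table 1: Recurrences of one fixed ReLU cell with global sum. Earlier bounds are from Anonymous (2026), and "poly" refers to Rosenbluth & Grohe (2026).

| Weights and output | Target | Earlier upper bound | This paper |
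|---|---|---|---|
| rational, vertex ranks | stable CR | poly | $\Omega(n)$ to $O(n\log n)$ |
| algebraic, graph code | $\mathrm{CR}_1$ | $O(n)$ | $\Theta(n/\log n)$ |
| algebraic, graph code | $\mathrm{CR}_k$, $k\ge2$ | $O(k^2n^2)$ | $\Theta(n^2/\log n)$ |
| algebraic, graph code | stable CR | poly | $\Theta(n^2/\log n)$ |
| real, margin $2^{-o(n^2)}$ | stable CR | poly | $\Theta(n^2/\log n)$ |
| real, margin $2^{-\Omega(n^2)}$ or none | stable CR | poly | $\Omega(n)$ to $O(n\log n)$ |

The contributions are the following.

- One rational ReLU cell computes canonical stable ranks in $O(N\log n)$ recurrences, where $N\le n$ is the number of stable colors (Theorem 1).
- Both logarithmic ReLU gaps of Anonymous (2026) close at their lower ends. Stable refinement costs asymptotically no more than two rounds (Theorem 2).
- That paper also asks how far its lower bound survives when the output margin vanishes quickly. The threshold is $\log(1/\delta)$ of order $n^2$. Without a margin, the bound survives exactly over algebraic fields of weights (Theorem 3).

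## 2 SETTING AND CLOSEST PRIOR WORK

**Color refinement.** Graphs are finite and simple and have no features. We write $n=|V|$ and $d(v,Z)=|N(v)\cap Z|$, and logarithms have base two. Put
$$c_0(v)=\bot,\qquad c_{t+1}(v)=\big(c_t(v),\{\!\{c_t(w):w\in N(v)\}\!\}\big),$$
and $\mathrm{CR}_t(G)=\{\!\{c_t(v):v\in V\}\!\}$. Two graphs are $\mathrm{CR}_\infty$-equivalent if their $\mathrm{CR}_t$ agree for all $t$. Let $C_k(n)$ count the $\mathrm{CR}_k$ classes of $n$-vertex graphs, for $1\le k\le\infty$.

Let $\mathcal P_t$ be the partition of $V$ by $c_t$. Once two consecutive partitions agree, all later ones do. The number of classes of this stable partition is $N$.

**Canonical ranks.** Put $r_0=0$. Given $r_t$, list the classes $Y_1,Y_2,\dots$ of $\mathcal P_t$ by increasing $r_t$, and define
$$\kappa_t(v)=\big(r_t(v),d(v,Y_1),d(v,Y_2),\dots\big),\qquad r_{t+1}(v)=\big|\{w:\kappa_t(w)<_{\rm lex}\kappa_t(v)\}\big|.$$
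The level sets of $r_t$ are the classes of $\mathcal P_t$. A class $C$ owns the integer interval $[r_t(C),r_t(C)+|C|)$, and these intervals partition $\{0,\dots,n-1\}$. The ranks stabilize with the partition, and we call their limit $r_\infty$.

The *stable quotient* lists the ranks and sizes of the stable classes together with the neighbor counts between them. Two graphs have equal stable quotients exactly when they are $\mathrm{CR}_\infty$-equivalent. Indeed, induction on $t$ shows both that the quotient determines $c_t$ on every class and that $r_t(v)$ is a function of $c_t(v)$ and $\mathrm{CR}_t(G)$.

**Uniform recurrent Sum-GNNs.** We use the model of Anonymous (2026). States have fixed dimension, start from a fixed affine function of $n$, and evolve by
$$h_v^{+}=F\Big(h_v,\sum_{w\in N(v)}h_w,\sum_{w\in V}h_w\Big).$$
A *ReLU cell* is a fixed ReLU MLP $F$. A state coordinate signals halting, after which that state is frozen. In our constructions all vertices halt together. The graph output is a fixed ReLU MLP applied to the sum or average of the final states. Running time is not part of the output.

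A model *refines* $\mathrm{CR}_k$ if inequivalent graphs of the same order receive different outputs. It does so *$\delta$-robustly* if those outputs have $\ell_\infty$ distance at least $\delta(n)\in(0,1]$. For a field $K\subseteq\mathbb R$, we write $\mathrm{RecComp}^K(\mathrm{CR}_k)$ for the worst-case recurrence complexity of refinement by ReLU cells with weights in $K$. The robust version over the reals is $\mathrm{RecComp}^{\mathbb R}_\delta(\mathrm{CR}_k)$. An upper bound must be attained by one model for all $n$, and a lower bound applies to every such model.

**Relation to prior work.** The closest results are those of Anonymous (2026) described above. Its ReLU construction walks through a trie of color keys one bit at a time, which can take quadratic time in a single round. Rosenbluth & Grohe (2026) emulate every computable refinement-invariant function. Anonymous (2026) extracts an overhead of degree ten in $n$ from their compiler. The idea of reserving fields so that packed tuples add coordinatewise is used there too.

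Other efficient simulations change the model. The networks of Morris et al. (2019) and Grohe (2021) depend on $n$. Those of Aamand et al. (2022) depend on $n$ and are randomized. Bravo et al. (2024) use analytic activations with generic real weights, and Kojelis & Lutz (2026) obtain rational weights for such activations under Schanuel's conjecture. Neither provides an output margin. Cui et al. (2024) bound the communication needed for one refinement step, whereas our registers may be long.

Refining only against newly created classes is standard in sequential algorithms (Cardon & Crochemore, 1982; Paige & Tarjan, 1987; Berkholz et al., 2017). Those algorithms find affected classes by traversing edges, which is too slow here. Our control logic follows Siegelmann & Sontag (1995). The folding and squaring routines adapt the sawtooth constructions of Telgarsky (2016) and Yarotsky (2017).

## 3 LOCALITY AND OUTPUT-RATE LOWER BOUNDS

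We use three results of Anonymous (2026).

- **(A)** $C_1(n)=2^{\Theta(n)}$ and $C_2(n)=2^{\Theta(n^2)}$ (its Lemma 3 and Theorem 3). Hence $C_k(n)=2^{\Theta(n^2)}$ for $2\le k\le\infty$.
- **(B)** If a real ReLU model with output dimension $p$ refines $\mathrm{CR}_k$ $\delta$-robustly in $T$ recurrences, then $\log C_k(n)\le p\big(A(T+1)\log(n+2)+\log(3/\delta)\big)$ for a constant $A$ depending on the model (its Theorem 2).
- **(C)** Whatever the cell, graphs of the same order with equal $\mathrm{CR}_T$ have equal outputs through recurrence $T$ (its Lemma 8).

The next two lemmas are short adaptations of that paper's lower bounds.

**Lemma 1 (Locality).** *For any gates and weights, computing $r_\infty$ or refining $\mathrm{CR}_\infty$ takes $\Omega(n)$ recurrences.*

*Proof.* By induction, the states after $T$ recurrences are constant on the classes of $\mathcal P_T$. On an $n$-vertex path, all vertices at distance at least $T$ from both ends lie in one such class, while stable classes have at most two vertices. This proves the first claim.

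If $n-3\ge2T$, the path has the same $\mathrm{CR}_T$ as the disjoint union of a triangle and an $(n-3)$-vertex path. These graphs are not $\mathrm{CR}_\infty$-equivalent, so (C) proves the second claim. □

**Lemma 2 (Output rate).** *Suppose a ReLU model refines $\mathrm{CR}_k$. If its weights are algebraic, or if it is $\delta$-robust with $\log(1/\delta)=o(\log C_k(n))$, then it needs $\Omega(\log C_k(n)/\log n)$ recurrences.*

*Proof.* The robust case follows from (B), applied to $\mathrm{CR}_2$ when $k=\infty$.

In the algebraic case, fix a $\mathbb Q$-basis of the number field generated by the weights and represent each value by its coordinate vector. Multiplication by a weight acts as a fixed rational matrix. An aggregate adds at most $n$ vectors, and a ReLU returns its input vector or zero. Through $T$ recurrences, the coordinates therefore share a graph-independent denominator of size $2^{O(T+1)}$ and have magnitude $(n+2)^{O(T+1)}$. The readout adds $O(\log n)$ bits. There are thus at most $(n+2)^{O(T+1)}$ outputs. □

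## 4 A SINGLE RELU CELL FOR STABLE REFINEMENT

Let $B=2^\ell$ be the least power of two exceeding $2n^2$, and let $W=(2n)^4$. Then $\ell=O(\log n)$ and $B^2\le W$.

A *register program* is a fixed finite program that all vertices execute in lockstep. Each vertex has finitely many registers, initially zero, whose values stay in $[0,W]$. A value is *shared* if it is the same at all vertices, and a *flag* has values in $\{0,1\}$. An instruction does one of three things. It assigns to registers a rational ReLU MLP of the registers and their neighbor and global sums, or it branches on a shared flag, or it halts.

**Lemma 3 (Compilation).** *Every register program is executed by one rational ReLU cell from a constant initial state. After constant start-up time, each assignment takes one recurrence and each branch takes five.*

A *word* is a number $\sum_{j=1}^m b_jB^{-j}$ with integer digits $0\le b_j\le n^2$. Every word is smaller than $1/2$.

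**Lemma 4 (Subroutines).** *After $O(\ell)$ instructions of setup, the following take $O(1)$ instructions:*

(a) *comparing integers, combining flags, and counting flagged vertices or flagged neighbors;*

(b) *summing a $[0,1]$-valued register over a flagged set, or overwriting it on that set by values in $[0,1]$.*

*The following take $O(\ell)$ instructions:*

(c) *multiplying or dividing by $B$, and overwriting a $[0,B]$-valued register on a flagged set by values in $[0,B]$;*

(d) *sharing the minimum or maximum of integers in $[0,B)$ over a nonempty flagged set;*

(e) *multiplying two integers in $[0,n]$ at every vertex;*

(f) *popping a word at every vertex, that is, returning $b_1$ and $\sum_{j\ge2}b_jB^{1-j}$.*

*All durations depend only on $n$.*

Appendix A proves both lemmas. What matters below is that the costs of (b) and (f) do not depend on the length of a word.

Call a class of $\mathcal P_t$ *new* if $t=0$ or it does not belong to $\mathcal P_{t-1}$. Call it *dormant* if $t\ge2$ and it belongs to $\mathcal P_{t-2}$. Let $m_t$ count the new classes, with $m_{-1}=0$. At most $m_{t-1}+m_t$ classes of $\mathcal P_t$ are not dormant. For a new class $Z$, let $\widehat Z$ be its parent in $\mathcal P_{t-1}$, with $\widehat V=V$ at $t=0$.

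**Lemma 5 (New classes).** *We have $\sum_t m_t\le2N-1$. Deleting from $\kappa_t$ the counts into classes that are not new does not change the induced order on vertices.*

*Proof.* The distinct classes of all rounds form a tree with $N$ leaves in which each internal node has at least two children. Each is new exactly once. A class that is not new belongs to $\mathcal P_{t-1}$, so vertices with equal $r_t$ have equal counts into it. □

**Lemma 6 (Dormant classes detect their own splits).** *Let $C\in\mathcal P_t$ be dormant and $Z\in\mathcal P_t$ be new. Then $d(\cdot,Z)$ is constant on $C$ if and only if every $v\in C$ satisfies*
$$|\widehat Z|\,d(v,Z)=|Z|\,d(v,\widehat Z).\tag{1}$$

*Proof.* Since $C\in\mathcal P_{t-2}$ and $\widehat Z\in\mathcal P_{t-1}$, all vertices of $\widehat Z$ have the same number $\alpha$ of neighbors in $C$. Since also $C\in\mathcal P_t$, all vertices of $C$ have the same number $\gamma$ of neighbors in $\widehat Z$. Counting edges gives $\alpha|\widehat Z|=\gamma|C|$. The average of $d(\cdot,Z)$ over $C$ is therefore
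$$\frac{\alpha|Z|}{|C|}=\frac{\gamma|Z|}{|\widehat Z|}.$$
Equation (1) says that $d(v,Z)$ equals this average. □

The class $C$ does not appear in (1), so all dormant classes can be tested simultaneously.

**Theorem 1 (Stable refinement without multiplication gates).** *One fixed rational ReLU cell halts on every graph within $O(N\log n)=O(n\log n)$ recurrences, with the integer $r_\infty(v)$ at each vertex $v$. All state coordinates have $O(N\log n)$ bits.*

*Proof.* By Lemma 3, it suffices to give a register program. To *visit* the classes meeting a flagged set $S$, take the least or greatest rank on $S$, flag all vertices of that rank, process them, remove them from $S$, and repeat. Selection costs $O(\ell)$ per class. The level sets of any other integer register with values in $[0,B)$ can be visited in the same way. To *pool* over a flagged set $C$ is to store $\sum_{w\in C}x_w$ in the register $y_v$ of every $v\in C$. The digits of each $x_w$ will be at most $n$, so this sum is a word and Lemma 4(b) applies.

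Before round $t$, each vertex holds $r_t$, $r_{t-1}$, and the sizes $s_t,s_{t-1},s_{t-2}$ of its last three classes. Initially $r_0=r_{-1}=0$, $s_0=n$, and $s_{-1}=s_{-2}=n+1$. A vertex's class is new exactly when $s_t<s_{t-1}$, and dormant exactly when $s_t=s_{t-2}$.

If no class is new, then $r_t=r_\infty$ and the program halts. Otherwise let $Z_1,\dots,Z_m$ be the new classes in increasing rank, where $m=m_t$. The round has three phases.

PACK. Set $x_v=0$ and visit $Z_m,\dots,Z_1$, counting them. At $Z_j$, share its value of $r_{t-1}$ and use it to flag $\widehat Z_j$. Compute the four counts in (1) and set $x_v\leftarrow(x_v+d(v,Z_j))/B$. A vertex of a dormant class raises an *alarm* if (1) fails. At the end,
$$x_v=\sum_{j=1}^m d(v,Z_j)B^{-j}.$$

WAKE. Set the working rank $\rho_v=r_t(v)$, the working size $g_v=s_t(v)$, and $y_v=0$. Visit every class that is not dormant or contains an alarm. Mark its vertices *awake* and pool over it. By Lemma 6, every $d(\cdot,Z_j)$ is constant on each class that remains asleep.

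SCAN. Call the level sets of $\rho$ *groups*. For $j=1,\dots,m$, do the following.

1. Every vertex pops a digit $a_v$ from $x_v$ and a digit $b_v$ from $y_v$.
2. An awake vertex *objects* if $g_va_v\ne b_v$.
3. Visit each group $C$ containing an objection, and let $\mu$ be its working rank. Visit the level sets $C'$ of $a_v$ inside $C$ in increasing order. On each, set $\rho_v\leftarrow\mu$ and $g_v\leftarrow|C'|$, pool over $C'$, and then increase $\mu$ by $|C'|$.

We claim that after position $j$:

- $\rho_v$ counts the vertices whose key $(r_t,d(\cdot,Z_1),\dots,d(\cdot,Z_j))$ is lexicographically smaller than that of $v$, and $g_v$ is the size of the group of $v$;
- $x_v=\sum_{i>j}d(v,Z_i)B^{j-i}$;
- if $v$ is awake, $y_v$ is the sum of $x_w$ over its group.

This holds for $j=0$. Assume it after position $j-1$. Digit sums are at most $n^2<B$, so there are no carries. Step 1 therefore gives $a_v=d(v,Z_j)$ and, at an awake vertex, $b_v=\sum_w a_w$ over its group. An awake group contains an objection exactly when some member differs from the group average, that is, when $d(\cdot,Z_j)$ is not constant on it.

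Step 3 subdivides the intervals of exactly these groups in the correct order and recomputes their sums. In every other awake group, the popped $y_v$ is already the sum of the popped $x_w$. Sleeping classes need no change. This proves the claim.

At $j=m$, Lemma 5 gives $\rho=r_{t+1}$ and $g=s_{t+1}$. The program shifts its stored ranks and sizes, clears its flags, and starts the next round.

It remains to count instructions. PACK and steps 1–2 of SCAN cost $O(m_t\ell)$. A class with an alarm splits by Lemma 6, so WAKE visits at most $m_{t-1}+m_t+m_{t+1}$ classes. Every group visited in step 3 splits into at least two parts. These splits form a forest whose leaves are the new classes of $\mathcal P_{t+1}$, so at most $2m_{t+1}$ parts are created, at cost $O(\ell)$ each.

Round $t$ thus costs $O((m_{t-1}+m_t+m_{t+1})\ell)$, and Lemma 5 bounds the total by $O(N\ell)$. Registers are bounded by $W$ and words have at most $N$ digits, which gives the bit bound. □

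**Corollary 1 (The refinement test).** *Given the disjoint union of two $n$-vertex graphs and an input flag marking one of them, a fixed rational ReLU cell decides their $\mathrm{CR}_\infty$-equivalence in $O(n\log n)$ recurrences.*

*Proof.* Keep the flag in a constant state coordinate and run Theorem 1. Then visit the stable classes and test whether exactly half of each is flagged. □

## 5 THE COST OF A GRAPH-LEVEL CODE

We now move the stable quotient into a fixed number of coordinates. For $0\le a<n$, let $Z$ be the stable class whose interval contains $a$, and define
$$\beta_a(v)=\mathbf 1\big[a-r_\infty(Z)<d(v,Z)\big].$$
The $n$-bit *row* $\beta(v)$ writes each $d(v,Z)$ in unary inside the interval of $Z$. The ranks and rows of the classes determine the stable quotient, and conversely. For a shared $a$, all vertices compute $\beta_a$ in $O(\ell)$ instructions, because $Z$ has the greatest rank not exceeding $a$.

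Suppose each vertex has an integer slot $\sigma_v\in[0,q)$ and a value $z_v\in[0,1]$. A *sweep* runs through $a=0,\dots,q-1$. For one recurrence it sets an output register to $o_v=\min(z_v,\mathbf 1[\sigma_v=a])$, and then resets it to zero. We say that it *emits* $\sum_vo_v$. A sweep takes $O(q)$ recurrences, and its emissions are at least two recurrences apart.

Emissions are collected by an *accumulator*. This is an extra state coordinate outside the register program, initially zero and updated in every recurrence. In all programs below, the schedule from the first emission until halting depends only on $n$.

**Lemma 7 (Integer output).** *Suppose the emissions are $e_1/B,e_2/B,\dots$ with integers $0\le e_i<4n^2$, and the program waits at least $\ell+1$ further recurrences before halting. Then the accumulator*
$$u_v^+=\sum_{w\in V}(2u_w+o_w)$$
*ends with a shared integer that determines $(e_i)$.*

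*Proof.* Each recurrence multiplies the shared value by $2n$. The final value is $B^{-1}\sum_ie_i(2n)^{k_i}$, where the exponents depend only on $n$, are at least $\ell$, and differ pairwise by at least two. This is an integer, and each $e_i$ occupies its own two digits of $Bu$ in base $2n$. □

**Theorem 2 (Exact recurrence complexity).** *For every field $K$ of real algebraic numbers, including $\mathbb Q$,*
$$\mathrm{RecComp}^K(\mathrm{CR}_1)=\Theta(n/\log n),\qquad \mathrm{RecComp}^K(\mathrm{CR}_k)=\Theta(n^2/\log n)\quad(2\le k\le\infty).$$
*The upper bounds use rational weights and one integer output. A single cell serves all $k\ge2$.*

*Proof.* The lower bounds are Lemma 2 and (A). Put $\lambda=\lfloor\log(2n)\rfloor$.

For $k\ge2$, run Theorem 1 and use the slots $\sigma_v=r_\infty(v)$. A sweep with $z_v=1/B$ emits the class sizes. Cut the rows into $\lceil n/\lambda\rceil$ blocks of at most $\lambda$ bits. For each block, all vertices compute its binary value $\omega_v<2n$ in $O(\lambda\ell)$ instructions and then sweep with $z_v=\omega_v/B$. A class $C$ emits $|C|\omega_C/B$, whose numerator is below $2n^2$.

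The emissions determine the stable quotient, so Lemma 7 and an average readout refine $\mathrm{CR}_\infty$, and hence every $\mathrm{CR}_k$. The time is
$$O(n\ell)+O(n/\lambda)\cdot O(n+\lambda\ell)=O(n^2/\log n).$$

For $k=1$ we use a routine that, given integers $a_v\in[0,n)$, computes the ranks $|\{w:a_w<a_v\}|$ and emits a description of the set $\{a_v\}$. Write $a_v=\lambda\sigma_v+i_v$ with $0\le i_v<\lambda$, and form $x_v=B^{-1-i_v}$. Binary long division and $\lambda$ conditional divisions by $B$ do this in $O(\ell^2)$ instructions.

Run through the $\lceil n/\lambda\rceil$ slots. Pool $x$ over each slot, and give its members the number of vertices in earlier slots, divided by $B$. Lemma 4(b) does both in $O(1)$ instructions per slot. After $\lambda$ parallel pops, each vertex has read the multiplicities of all values in its slot. From these it accumulates its rank and the $\lambda$-bit integer $\omega_v$ recording which values occur. Two sweeps, with $z_v=1/B$ and $z_v=\omega_v/B$, describe the set. The routine takes $O(n/\lambda+\ell^2)$ instructions.

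Apply the routine first to the degrees, which yields $r_1$, and then to $r_1$. The sets of degrees and of ranks correspond in increasing order, and the gaps between ranks give the multiplicities. The emissions thus determine the degree multiset, and Lemma 7 finishes the proof. □

To control margins over the reals, we need a classical metric estimate (see Nesterenko, 1974). For a nonzero integer polynomial $Q=a\prod_i(X-\alpha_i)$, let $M(Q)=|a|\prod_i\max(1,|\alpha_i|)$ be its Mahler measure. It is multiplicative, at least one, and at most the sum of the absolute values of the coefficients.

**Lemma 8 (Typical reals).** *For almost every $\tau\in(0,1)$ there is a constant $c$ such that every nonzero $Q\in\mathbb Z[X]$ of degree $d$ satisfies $|Q(\tau)|\ge2^{-cd(d+\log M(Q))}$.*

Appendix B includes a proof.

**Theorem 3 (Weights and margins).** *Let $2\le k\le\infty$.*

1. *If $K\subseteq\mathbb R$ is algebraic over $\mathbb Q$, then $\mathrm{RecComp}^K(\mathrm{CR}_k)=\Theta(n^2/\log n)$. For every other subfield it is $O(n\log n)$.*
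2. *If $\log(1/\delta(n))=o(n^2)$, then $\mathrm{RecComp}^{\mathbb R}_\delta(\mathrm{CR}_k)=\Theta(n^2/\log n)$. If $\log(1/\delta(n))=\Omega(n^2)$, it is $O(n\log n)$.*

*For $k=\infty$, both $O(n\log n)$ bounds are optimal up to a factor $O(\log n)$.*

*Proof.* Lemma 2 and Theorem 2 give the nearly quadratic cases, since distinct integers have distance at least $1\ge\delta$. Lemma 1 gives the last sentence.

For the remaining cases, run Theorem 1. Then compute
$$z_v=\frac12+\sum_{a=0}^{n-1}\beta_a(v)2^{a-n-1}\in[1/2,1)$$
by repeated addition and halving, in $O(n\ell)$ instructions. Make one sweep with slots $r_\infty$ and halt. Slot $a$ emits $2^{-n-1}e_a$ for an integer $0\le e_a<n2^{n+1}$. The nonzero $e_a$ identify the ranks and hence the class sizes. Dividing by the sizes recovers the rows. So $(e_a)$ determines the stable quotient.

Use the accumulator $u_v^+=\tau u_v+\sum_wo_w$. Its final value is
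$$2^{-n-1}\sum_ae_a\tau^{k_a},$$
with distinct exponents $k_a=O(n)$ depending only on $n$. If $\tau$ is transcendental, this value determines $(e_a)$. This proves part 1.

For part 2, suppose $\log(1/\delta)\ge\varepsilon n^2$ for all large $n$, and fix $\tau$ as in Lemma 8. Divide the sweep into a constant number $p$ of consecutive segments of at most $\lceil n/p\rceil$ slots. Give each segment its own output register and accumulator. The number $A_0$ of recurrences per slot does not depend on $p$.

The outputs of two inequivalent graphs then differ in some coordinate by $2^{-n-1}\tau^{j}Q(\tau)$. Here $j=O(n)$, and $Q$ is a nonzero integer polynomial with
$$\deg Q\le A_0\lceil n/p\rceil,\qquad M(Q)\le n^22^{n+1}.$$
By Lemma 8, this difference has magnitude at least $2^{-A_1n^2/p-O(n)}$, with $A_1$ independent of $p$. Choosing $p>2A_1/\varepsilon$ gives separation $\delta(n)$ for all large $n$. Scaling the readout by a constant handles the finitely many remaining graphs. □

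**Corollary 2 (Optimal precision with multiplication).** *One rational cell with ReLU and exact multiplication gates refines $\mathrm{CR}_\infty$ in $O(n\log n)$ recurrences, with integer output and $O(n^2)$-bit states.*

*Proof.* Use the single sweep in the proof of Theorem 3. Beforehand, form $D=2^{2n+1}$ in an extra coordinate that starts at one and obeys $D^+=D+\chi D$, where the program raises the flag $\chi$ for $2n+1$ recurrences in total. The accumulator $u_v^+=D(u_v+\sum_wo_w)$ ends with an integer of $O(n^2)$ bits. Since $e_a<D$, this integer determines $(e_a)$. □

By (A), $\Omega(n^2)$ bits are necessary. The multiplication cell of Anonymous (2026) has the same recurrence bound and needs no recurrent global sum, but its state bound for stable refinement is $n^{O(n)}$ bits.

## 6 IMPLICATIONS AND LIMITATIONS

For computing the stable coloring of a graph, no choice of gates or weights improves on rational ReLU cells by more than a factor $O(\log n)$ in worst-case recurrence count. The larger advantage of multiplication for stable graph codes lies in the output stage alone. The same refinement program supports every stable code in Section 5, and only the writing of the quotient changes.

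Ranks are canonical relative to the input graph. Equal ranks in two unrelated graphs need not mean equal colors, which is why Theorem 1 is consistent with Lemma 2. To compare graphs, one uses Corollary 1 or pays for a graph code. For a fixed number $k\ge2$ of rounds, the $\Theta(\log n)$ graph code obtained with multiplication by Anonymous (2026) remains exponentially faster than any rational ReLU code.

**Open gaps.** A logarithmic factor separates Theorem 1 from Lemma 1. For fixed $k$ and unrestricted real weights, we prove no lower bound matching Theorem 3. Our programs rely on the global sum, and we do not know whether neighbor sums alone allow nearly linear time. Words are long and exact, so the results give no guarantee about floating-point execution or training.

## 7 CONCLUSION

One rational ReLU cell computes canonical stable color refinement in $O(n\log n)$ recurrences. Writing the result as a fixed-dimensional graph code takes $\Theta(n^2/\log n)$ recurrences with algebraic weights or with margin $2^{-o(n^2)}$. With a transcendental weight, and with margin $2^{-\varepsilon n^2}$ for any fixed $\varepsilon>0$, the entire computation again takes $O(n\log n)$.

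## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. No programs were executed. The claims rest on the proofs given here and on the three quoted results (A)–(C).

## A THE FIXED RELU CELL

### A.1 Proof of Lemma 3

Before each branch, copy its shared flag into a spare register $J$ while applying $X\mapsto2\sum_wX_w$ four times. The branch then tests a shared value $J\in\{0,W\}$.

The state contains the registers and one marker $\pi_i$ for each line $i$. The marker of the current line equals $W$, and all others are zero. Let $\varphi_{i,X}$ be the expression that line $i$ assigns to register $X$, with $\varphi_{i,X}=X$ if it makes no assignment. The cell computes
$$X^+=\sum_i\min\big(\pi_i,\mathrm{ReLU}(\varphi_{i,X})\big).$$
Inactive lines contribute zero. The active line contributes its intended value, which lies in $[0,W]$.

Each new marker is the sum of the amounts passed to its line. An assignment passes $\pi_i$ to its successor. A branch passes $\min(\pi_i,J)$ to its true successor and $\pi_i-\min(\pi_i,J)$ to its false successor. Both amounts vanish on an inactive line, because $J\ge0$. The halting line passes its marker to itself, and the minimum of that marker and $1$ is the halting signal.

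Five further coordinates start the program. Initially $q_0=1$, and all other coordinates are zero. Put $q_0^+=0$ and $q_j^+=2\sum_w q_{j-1,w}$ for $1\le j\le4$, and pass $q_4$ to the first line. This delivers one pulse of height $W$.

Since $\min(a,b)=a-\mathrm{ReLU}(a-b)$, the whole update is one rational ReLU MLP. □

### A.2 Proof of Lemma 4

Global sums give $n$ and $n^2$, and repeated doubling gives $B$ and $\lambda$. Repeated halving gives $1/B$. A shared register that is halved from $B$ down to $1$ controls loops of length $O(\ell)$.

(a) For integers, $\mathbf 1[a<b]=\min(1,\mathrm{ReLU}(b-a))$. Flags are combined using $\min$, $\max$ and $1-\chi$. Counts are aggregates of flags.

(b) For a flag $\chi$, the restricted sum is $\sum_w\min(x_w,\chi_w)$. Overwriting $y$ by $y'$ on the flagged set is the assignment $y\leftarrow\min(y,1-\chi)+\min(y',\chi)$.

(c) Double or halve $\ell$ times. For overwriting, first compute $B\chi$, and then set $y\leftarrow\min(y,B-B\chi)+\min(y',B\chi)$.

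(d) Start with a shared $\mu=0$. For $h=B/2,\dots,1$, add $h$ to $\mu$ if no flagged vertex has a value below $\mu+h$. Each test yields a shared flag in $O(1)$ instructions, and the final $\mu$ is the minimum. Replacing each value $a$ by $B-1-a$ gives the maximum.

(e) It suffices to square an integer $a\in[0,2n]$, since $2ab=(a+b)^2-a^2-b^2$. Put $a_0=a$ and $h_j=2^{\ell-j}$, and compute
$$a_j=\min(a_{j-1},h_{j-1}-a_{j-1})\in[0,h_j]\qquad(1\le j\le\ell).$$
Then
$$a_{j-1}(h_{j-1}-a_{j-1})=a_jh_j+a_j(h_j-a_j).$$
As $a_\ell\in\{0,1\}$ and $h_\ell=1$, telescoping gives
$$a(B-a)=\sum_{j=1}^{\ell}a_j2^{\ell-j}.$$
Horner's rule evaluates the sum while the $a_j$ are generated. Subtracting it from $Ba$ gives $a^2$. All values stay in $[0,B^2]$.

(f) For a word $y$, compute $\xi=By=b_1+y'$, where the remaining word $y'$ lies in $[0,1/2)$. For $h=B,B/2,\dots,1$, apply
$$\xi\leftarrow\min(\xi,h-\xi).$$
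This maps $[0,h]$ into $[0,h/2]$. Because $h$ is an integer, it preserves the distance to the nearest integer. The final $\xi$ therefore equals $y'$ exactly, and $b_1=By-y'$.

Padding the two arms of each data-dependent branch makes all durations depend only on $n$. □

## B PROOF OF LEMMA 8

Let $Q\in\mathbb Z[X]$ be irreducible of degree $d\ge1$, and put $h=\lceil d+\log M(Q)\rceil$. Its coefficients have magnitude at most $2^dM(Q)\le2^h$. There are therefore $2^{O(dh)}$ such polynomials for given $d$ and $h$.

Write $Q=a\prod_i(X-\alpha_i)$. The resultant $a^{d-1}\prod_iQ'(\alpha_i)$ is a nonzero integer, and
$$|Q'(\alpha_i)|\le d^22^h\max(1,|\alpha_i|)^{d-1}.$$
Every root $\alpha$ thus satisfies
$$|Q'(\alpha)|\ge\big(d^22^hM(Q)\big)^{1-d}\ge2^{-O(dh)}.$$
If $\alpha$ is a root nearest to $\tau$, then $|\alpha-\alpha_i|\le2|\tau-\alpha_i|$ for all $i$, and so
$$|Q(\tau)|\ge2^{1-d}\,|Q'(\alpha)|\,|\tau-\alpha|.$$
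Consequently, the set of $\tau$ with $|Q(\tau)|<2^{-Adh}$ has measure at most $2^{-Adh+O(dh)}$.

For a large absolute constant $A$, these measures are summable over all irreducible $Q$. By the Borel–Cantelli lemma, almost every $\tau$ lies in only finitely many of the sets. Almost every $\tau$ is also transcendental, so a larger constant $c=c(\tau)$ absorbs the exceptions and the ceiling in $h$.

Finally, factor an arbitrary nonzero integer polynomial into an integer and irreducible polynomials of positive degree. Degrees and logarithmic Mahler measures are nonnegative and additive, so multiplying the estimates for the factors proves the lemma. □
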